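# Adaptivity Gaps for Selectively Verified Feedback with Arbitrary Reliability Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that buys trusted labels can use earlier labels to decide what to verify next. We determine how much this can save when the task is to distinguish uninformative feedback from an arbitrary finite dictionary of alternatives, using $K$ verification rules with bounded likelihood ratios. A convex program, the batch hitting number, gives the cost of a randomized schedule drawn before any data are seen. No adaptive policy improves on it by more than a factor $\exp(O(\sqrt{\log K}))$, whatever the sizes of the dictionary, the observation spaces, and the budget. This order is attained. For likelihood ratios at most two, the largest possible saving lies between $2^{(\sqrt2-o(1))\sqrt{\log_2K}}$ and $2^{(2+o(1))\sqrt{\log_2K}}$. For selectively verified bandits with signed-coordinate kernels, the same program determines the tradeoff between audits and regret, up to this factor and logarithms, for every reliability class and every finite menu of audit gates. On a two-action instance with horizon $T$, adaptive auditing improves both regret and audit count by $\exp(\Omega(\sqrt{\log T}))$ over every label-oblivious policy. Fixed audit designs are therefore not optimal up to logarithmic factors.

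## 1 Introduction

Trusted evaluation of an AI system is expensive, and it may separate two configurations on only a small share of requests. An evaluator can fix in advance which kinds of requests to send for review. It can also revise that choice after each verdict. The second procedure is harder to run and to analyze, so one wants to know what it can gain.

Wu [14] models this setting by an unknown set of reliable diagnostic states drawn from a known class. For a rank-$d$ signal of amplitude $\Delta$, structured classes need about $d\tau^\star/\Delta^2$ audits, where $\tau^\star$ is a fractional hitting number. A diffuse class needs $d(\tau^\star)^2/\Delta^2$. In both cases a fixed design matches the adaptive lower bound up to logarithms. This leaves two questions. What replaces $\tau^\star$ for a general class? Are fixed designs always nearly optimal?

Both questions lead to a basic problem in sequential design: testing one null hypothesis against an arbitrary composite alternative with a choice of $K$ experiments. Two comparisons with fixed designs are standard. Running every experiment loses a factor $K$. A union bound loses the logarithm of the number of alternatives, which for a diffuse class can exceed the whole budget.

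We show that the worst-case loss is $\exp(\Theta(\sqrt{\log K}))$. This is smaller than every power of $K$ and larger than every power of $\log K$. The gain comes from labels that carry no usable evidence against the null but still indicate where a signal would be if one existed.

We establish four results.

- We define the batch hitting number $\tau_{\rm b}$ and give a nonadaptive test of cost $O(\tau_{\rm b})$, with no dependence on dictionary size (Theorem 1).
- Our main theorem shows that every adaptive policy needs cost $\tau_{\rm b}\exp(-O(\sqrt{\log K}))$. It assumes no structure beyond bounded likelihood ratios (Theorem 2). The constant in the exponent is within $\sqrt2$ of optimal (Theorem 3).
- For signed-coordinate bandits we obtain matching regret bounds, up to this factor and logarithms, for every reliability class, horizon, audit cap, and gate menu (Theorem 4).
- We show that a loss of this order occurs inside the model of [14], with two actions (Theorem 5).

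## 2 Related work

**Selective verification.** The protocol, the reliability model, and the signed-coordinate family are from [14]. The general upper bound there contains the logarithm of the dictionary size. The general converse averages divergences between single environments and the null, so it misses the additional difficulty of diffuse classes. That paper treats one diffuse class separately and leaves the adaptive optimality of fixed designs open.

**Controlled sensing.** Chernoff [1], Nitinawarat, Atia and Veeravalli [8], and Naghshvar and Javidi [7] fix finitely many hypotheses and let the error tend to zero. We fix the error and require uniformity over dictionaries. In this regime, logarithmic gains from adaptivity are known for sparse detection [9] and for search over populations [6]. Those analyses use the form of the alternative.

**Interactive testing.** The closest general converse is due to Acharya, Canonne, Liu, Sun and Tyagi [13]. For uniformity testing through a family of channels, they bound the interactive sample complexity by matrix norms of the channels, using Paninski's random-sign prior [5]. They also give a channel family for which interaction saves a power of the alphabet size. We compare adaptive and nonadaptive complexity for every bounded alternative, in terms of the number of experiments alone. Our construction for Theorem 3 also uses random signs and a collision bound.

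**Testing tools.** Testing against the mixture of largest Hellinger affinity is classical [3, 10], and Theorem 1 applies that method. Lower bounds through overlaps of independent prior draws follow Ingster and Suslina [4]. Brennan et al. [12] relate moments of these overlaps to statistical queries. For a single Gaussian shift experiment, Abdalla, Paouris and Vershynin [15] and Zheng and Wang [16] prove converses to the overlap bound, the latter for arbitrary alternatives. Our Lemma 2 is a tool of this type for bounded likelihood ratios. Comparing a policy with its behavior on modified data is in the spirit of [11]. The new step is to combine many experiments under adaptive control.

## 3 Problem formulation

Logarithms are natural unless marked. The symbols $c$ and $C$ without subscripts denote positive universal constants.

### 3.1 Evaluation protocol and audit gates

States are i.i.d. from a known law $\mu$ on a finite set $\mathcal S$. A known class $\{C_h:h\in\mathcal H\}$ satisfies $\mu(C_h)=\rho>0$. In each of $T$ rounds the learner plays $(i,a)\in[d]\times\{\pm1\}$, observes a state $s$, and may then buy a label $Y\in\{\pm1\}$. At most $M$ labels may be bought on any sample path.

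In environment $(h,i^\star,\theta)$, with $\theta\in\{\pm1\}$ and known $0<\Delta\le1/4$, labels are conditionally independent and
$$
\mathbb E[Y\mid i,a,s]=2\Delta\,\theta a\,\mathbf 1\{i=i^\star,\ s\in C_h\}.
$$
The reward of an action is its probability of producing $Y=1$. The action $(i^\star,\theta)$ is optimal, its opposite has gap $2\rho\Delta$, and every other action has gap $\rho\Delta$. This is the signed-coordinate model of [14], with labels recoded as signs.

A *gate* is a function $g:\mathcal S\to[0,1]$ giving the audit probability at each state. For a finite menu $\mathcal G$ of gates, a $\mathcal G$-policy uses its whole history to choose, in each round, an action and either a gate in $\mathcal G$ or no audit. We write $R_{\mathcal G}(T,M)$ for the minimax expected regret of these policies.

A policy is *label-oblivious* if its audit decisions depend only on observed states and internal randomness. Its actions may still depend on labels. The fixed designs of [14] are label-oblivious. We write $R^{\rm obl}_{\mathcal G}(T,M)$ for the minimax regret of label-oblivious $\mathcal G$-policies.

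### 3.2 Verification rules and detection

The main theorem holds in a more general setting. There are $K\ge2$ *rules* $v\in\mathcal V$. One use of rule $v$ costs $c_v>0$ and returns a fresh observation from a finite set. Its law is $P^v$ under the null. Under an environment $e$ from a finite dictionary $\mathcal E$, its law is
$$
P_e^v=(1+\xi_e^v)P^v,\qquad |\xi_e^v|\le b. \tag{1}
$$
We assume $0<b\le K-1$, discard points of null probability zero, and require each $e$ to differ from the null under some rule.

An *adaptive policy* selects rules and stops using all earlier observations and internal randomness. A *nonadaptive policy* draws its entire schedule in advance. Transcript laws are written $\mathbb P_0$ and $\mathbb P_e$. For a prior $\pi$, put $\mathbb P_\pi=\int\mathbb P_e\,\pi(de)$.

### 3.3 Scope

This formulation covers three versions of selective verification.

1. If only audits are charged, a rule is an action–state pair with an arbitrary outcome law satisfying (1). All causal policies are covered.
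2. If every round is audited, a rule is an action and the observation is the state together with the label. All causal policies are covered. The state law may depend on the action, and $K$ does not depend on $|\mathcal S|$.
3. If both time and audits are limited, the rules are the gates of a menu. Section 5.3 treats this case.

The results are information-theoretic. We make no claim about running time.

## 4 Nonadaptive Verification with Batch Coverage

### 4.1 The batch hitting number

Let $H^2(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$. For a batch of $n\ge1$ uses of one rule, define
$$
H_{v,n}(\pi)=H^2\Big(\sum_e\pi(e)(P_e^v)^{\otimes n},\ (P^v)^{\otimes n}\Big).
$$
The *batch hitting number* is
$$
\tau_{\rm b}=\min_{x\ge0}\Big\{\sum_{v,n}x_{v,n}\,nc_v:\ \sum_{v,n}x_{v,n}H_{v,n}(\pi)\ge1\ \text{ for every prior }\pi\Big\}. \tag{2}
$$
The fractional hitting number covers reliable sets by states. Program (2) covers priors by batches. Each of its coefficients involves only one rule.

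**Proposition 1 (Dual form).** *Program (2) has a finitely supported optimizer, and*
$$
\frac1{\tau_{\rm b}}=\min_\pi\max_{v,n}\frac{H_{v,n}(\pi)}{nc_v}. \tag{3}
$$

Appendix A.1 derives this from convex duality.

For example, take $d=1$ and $\theta=a=1$, and let the rules be unit-cost audits of individual states. Then
$$
\frac{\tau^\star}{2\Delta^2}\le\tau_{\rm b}\le\frac{C\tau^\star\log(2\tau^\star)}{\Delta^2},
\qquad\text{where}\quad \frac1{\tau^\star}=\min_\pi\max_s\pi\{h:s\in C_h\}.
$$
The left inequality holds because convexity gives $H_{s,n}(\pi)\le2n\Delta^2\pi\{h:s\in C_h\}$. For the right one, a threshold test with errors $1/(8\tau^\star)$ at the most probable state gives $H_{s,n}(\pi)\ge1/(16\tau^\star)$.

### 4.2 A schedule with no dictionary-size penalty

**Algorithm 1: `Poisson-Batch-Design`**

1. **Input:** the dictionary, the costs, and $\lambda>0$.
2. Find an optimizer $x$ of (2) and a prior $\pi^\circ$ minimizing $\sum_{v,n}x_{v,n}H_{v,n}(\pi)$.
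3. For each $(v,n)$, independently schedule $\operatorname{Poisson}(\lambda x_{v,n})$ batches of $n$ uses of $v$.
4. Collect the batches. For each one, compute the likelihood ratio of the $\pi^\circ$-mixture to the null.
5. **Return:** reject the null if the product of these ratios is at least one.

**Theorem 1 (Achievable cost).** *Algorithm 1 has expected cost $\lambda\tau_{\rm b}$. Its error probability is at most $e^{-\lambda}$ under the null and under every $e\in\mathcal E$. In particular, a nonadaptive test with pathwise cost at most $17\tau_{\rm b}$ has both errors at most $1/4$.*

The proof is in Appendix A.2.

## 5 Adaptive limits and reliability classes

### 5.1 An adaptive converse for every dictionary

Define
$$
\Gamma(K,b)=\log^4(2K)\,\exp\Big(2\sqrt{\log(1+b)\,\log K}\Big).
$$

**Theorem 2 (Adaptive converse).** *Under (1), there is a prior $\pi$ with the following property. For every $0<\delta<1$, every adaptive policy with pathwise cost at most*
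$$
c\,\delta^3\,\frac{\tau_{\rm b}}{\Gamma(K,b)}
$$
*satisfies $\operatorname{TV}(\mathbb P_\pi,\mathbb P_0)\le\delta$.*

Thus the optimal adaptive cost lies between $c\tau_{\rm b}/\Gamma$ and $17\tau_{\rm b}$. For weak signals, $b\le1/\log K$, the factor $\Gamma$ is polylogarithmic in $K$.

The proof, in Appendix A.3, gives each rule a price under each environment. The price is high when a short batch of that rule would expose the environment. We switch the signal off when the accumulated price reaches a threshold. The modified likelihood ratio has a bounded $q$th moment, at a loss of about $(1+b)^q$ in budget. That moment bound also limits how well a policy can steer toward expensive rules, at a loss of $K^{1/q}$. Balancing the two losses gives $\Gamma$.

### 5.2 The worst-case value of adaptivity

For a given problem, consider the least pathwise cost needed to make both errors at most $1/4$. Let $\operatorname{Gap}(K)$ be the supremum of the ratio of nonadaptive to adaptive cost over problems with at most $K$ rules and $b=1$.

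**Theorem 3 (Adaptivity gap).** *As $K\to\infty$,*
$$
2^{(\sqrt2-o(1))\sqrt{\log_2K}}\ \le\ \operatorname{Gap}(K)\ \le\ 2^{(2+o(1))\sqrt{\log_2K}}.
$$
*The lower bound holds with unit costs, for rules that return a uniform state and a binary label.*

Appendix A.4 builds a sequence of levels in which the labels seen at one level name an informative rule at the next.

Passing observations through a channel preserves (1). Hence, in the setting of [13] restricted to alternatives with likelihood ratio at most two, an interaction gain of a large factor $G$ requires at least $\exp(c\log^2G)$ channels.

### 5.3 Regret for arbitrary reliability classes

Return to Section 3.1. Let $\mathcal G$ contain $K\ge2$ gates, and assume that every $C_h$ is audited with positive probability by some gate.

Regard one round with gate $g$ as a rule. It returns the state, the audit indicator, and the label if one is bought. Labels are fair under the null and have mean $2\Delta\mathbf 1\{s\in C_h\}$ under alternative $h$. Thus $b=2\Delta$. For an integer $t\ge1$, assign the cost
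$$
c_g=\frac1t+\frac{\mathbb E_\mu[g]}{M},
$$
and let $\tau_{\rm b}(t,M)$ be the resulting value of (2). Put $\ell=\log(2d)\log(2T)$.

**Theorem 4 (Audit–regret frontier).** *For every reliability class and every $1\le t\le T$:*

*(a) If $d\,\tau_{\rm b}(t,M)\ge C\,\Gamma(K,2\Delta)$, then $R_{\mathcal G}(T,M)\ge\rho\Delta t/2$.*

*(b) With $z=\ell d\,\tau_{\rm b}(t,M)$, a label-oblivious $\mathcal G$-policy uses at most $CzM$ audits and has regret at most $Cz\rho\Delta t$.*

*Consequently, with $\Gamma'=C\ell\,\Gamma(K,2\Delta)$,*
$$
R^{\rm obl}_{\mathcal G}(T,\Gamma'M)\le\Gamma'\,R_{\mathcal G}(T,M). \tag{4}
$$

See Appendix A.5. The factor $\Gamma'$ does not depend on $|\mathcal H|$, $|\mathcal S|$, $\rho$, or the smallest state probability. Up to logarithms it is $\exp(O(\sqrt{\Delta\log K}))$.

### 5.4 A reliability class that requires adaptation

**Theorem 5 (Separation with two actions).** *Let $d=1$ and $0<\Delta\le1/4$, and let $m\ge1/\Delta$ and $\beta\ge2$ be integers. There are a reliability class, a menu of $K$ gates, a cap $M$, and a horizon $T$ with $K\le T\le(\beta m)^{Cm}$ such that*
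$$
R_{\mathcal G}(T,M)\le44\rho\Delta T/\beta .
$$
*Every label-oblivious policy, with unrestricted gates and at most*
$$
c\,\frac{(1+\Delta)^m}{(\beta m)^2}\,M
$$
*audits, has worst-case regret at least $\rho\Delta T/2$.*

Appendix A.6 uses $m$ groups of rare states. Their labels are too few to reveal the better action. Each group nevertheless improves the chance of finding a reliable repeatable state by a factor $1+\Delta$.

Fix $\Delta$, take $\beta=\lceil(1+\Delta)^{m/3}\rceil$, and let $m$ grow. Then $\log T\le C\Delta m^2$, and adaptation improves both regret and audit count by at least
$$
\exp\big(c\sqrt{\Delta\log T}\big)\ \ge\ \exp\big(c\sqrt{\Delta\log K}\big).
$$
The exponent in (4) therefore has the correct order in both $K$ and $\Delta$. If $\beta$ is instead a large constant, the audit saving is at least $T^{c\Delta/\log\log T}$.

Two questions remain open. One is the constant between $\sqrt2$ and $2$ in Theorem 3. The other concerns unrestricted gates when both time and audits bind. The menu of all deterministic gates has $K=2^{|\mathcal S|}$, so (4) does not give a $T^{o(1)}$ comparison on large state spaces. Theorem 5 shows that a polylogarithmic comparison is false.

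## References

[1] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[3] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[4] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[5] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[6] M. L. Malloy, G. Tang, and R. D. Nowak. The sample complexity of search over multiple populations. arXiv:1209.1380.

[7] M. Naghshvar and T. Javidi. Sequentiality and adaptivity gains in active hypothesis testing. arXiv:1211.2291.

[8] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 2013.

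[9] R. M. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

[10] A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 2015.

[11] M. Simchowitz, K. Jamieson, and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. arXiv:1702.05186.

[12] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

[13] J. Acharya, C. L. Canonne, Y. Liu, Z. Sun, and H. Tyagi. Interactive inference under information constraints. *IEEE Transactions on Information Theory*, 2022. arXiv:2007.10976.

[14] S. Wu. Gaussian process bandits for AI system optimization with selectively verified feedback. arXiv:2610.17760.

[15] P. Abdalla, G. Paouris, and R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

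[16] Z. Zheng and Y. Wang. Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Each function $H_{v,n}(\pi)/(nc_v)$ is continuous, convex, and at most $1/(nc_v)$. Their supremum $\Phi(\pi)$ is therefore attained and continuous.

If $\Phi(\pi)=0$, the cases $n=1,2$ give $\mathbb E_\pi[\xi_e^v\otimes\xi_e^v]=0$ for every $v$. The diagonal entries force $\xi_e^v=0$ on the support of $\pi$, which is excluded. Hence $\min\Phi=1/\tau$ for a finite $\tau$.

For every $\pi$, a maximizing pair satisfies $nc_v\le\tau$. There are finitely many such pairs. The minimax theorem gives a law $\omega$ on them with
$$
\sum_{v,n}\omega_{v,n}\frac{H_{v,n}(\pi)}{nc_v}\ge\frac1\tau\qquad\text{for all }\pi.
$$
Then $x_{v,n}=\tau\omega_{v,n}/(nc_v)$ is feasible in (2) and has cost $\tau$. Conversely, evaluating the constraint at a minimizer of $\Phi$ shows that every feasible $x$ has cost at least $\tau$. $\square$

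### A.2 Proof of Theorem 1

Let $L_{v,n}$ be the batch likelihood ratio for $\pi^\circ$. This prior maximizes the $x$-weighted sum of Hellinger affinities.

Differentiate that sum from $\pi^\circ$ toward the point mass at $e$. If $x_{v,n}>0$ and $L_{v,n}$ vanishes with positive probability under $e$, the derivative is $+\infty$, contradicting optimality. Otherwise, nonpositivity of the derivative gives
$$
\sum x_{v,n}\mathbb E_e[L_{v,n}^{-1/2}]\le\sum x_{v,n}\mathbb E_0[L_{v,n}^{1/2}]\le\sum x_{v,n}-1.
$$
The second inequality is feasibility in (2).

Let $L$ be the product of the ratios over all batches. The Poisson generating function yields
$$
\mathbb E_0[L^{1/2}]=\exp\Big(\lambda\sum x_{v,n}\big(\mathbb E_0[L_{v,n}^{1/2}]-1\big)\Big)\le e^{-\lambda},
$$
and likewise $\mathbb E_e[L^{-1/2}]\le e^{-\lambda}$. Markov's inequality bounds both errors. The expected cost is $\lambda\sum x_{v,n}nc_v=\lambda\tau_{\rm b}$.

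For the last claim, take $\lambda=\log8$ and discard any schedule costing more than $17\tau_{\rm b}$. This happens with probability at most $1/8$. $\square$

### A.3 Proof of Theorem 2

The first two lemmas concern one rule, so we omit $v$. Norms and inner products are those of $L^2(P^{\otimes k})$. Put $A=576^2(1+b)$.

**Lemma 1 (Detecting a polynomial).** *Let $\sigma\ge1$, $n=\lfloor\sigma\rfloor$, and $F_k\in L^2(P^{\otimes k})$ for $1\le k\le n$. There is a randomized test on $n$ observations whose null rejection probability is at most*
$$
\sum_{k=1}^n(Ak/\sigma)^k\|F_k\|^2 .
$$
*It rejects with probability at least $1/2$ under every $e$ with $\sum_k\langle F_k,\xi_e^{\otimes k}\rangle\ge1$.*

*Proof.* We begin with a scalar estimate. Let $\zeta$ be centered with variance at most $s^2$, where $s>0$, and let $N$ be an independent standard normal variable. Then
$$
\mathbb E|y+\zeta+sN|^{-1/2}\le6|y|^{-1/2}\qquad(y\ne0). \tag{5}
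$$
By scaling, take $y=1$. We bound the density of $1+\zeta+sN$ on $[-1/4,1/4]$.

- On $\{|\zeta|<1/2\}$, the density of $sN$ is evaluated at distance at least $1/4$ from zero. There it is at most $4/\sqrt{2\pi e}<1$.
- The complementary event has probability at most $\min\{1,4s^2\}\le2s$. It contributes at most $2/\sqrt{2\pi}<1$.

The density is thus at most $2$ on this interval. The expectation in (5) is at most $2+2\int_{-1/4}^{1/4}|t|^{-1/2}dt=6$.

For each $k$, form $k$ disjoint blocks of $r=\lfloor\sigma/k\rfloor\ge\sigma/(2k)$ observations $O_t$. Define $\widehat\xi_1,\dots,\widehat\xi_k\in L^2(P)$ by
$$
\langle\phi,\widehat\xi_i\rangle=\frac1r\sum_{t\in\text{block }i}\phi(O_t)-\mathbb E_P[\phi]+\sqrt{\frac{1+b}{r}}\,\langle\phi,N_i\rangle,
$$
where the $N_i$ are independent standard Gaussian vectors in $L^2(P)$. Set
$$
U_k=\langle F_k,\widehat\xi_1\otimes\cdots\otimes\widehat\xi_k\rangle .
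$$
Reject if $|U_k|\ge288^{-k}$ for some $k$.

Under the null, the second-moment operator of each $\widehat\xi_i$ has norm at most $(2+b)/r\le4(1+b)k/\sigma$. Independence gives $\mathbb E_0[U_k^2]\le(4(1+b)k/\sigma)^k\|F_k\|^2$. Markov's inequality and a union bound prove the null claim.

Under $e$, the empirical part of $\langle\phi,\widehat\xi_i\rangle$ has mean $\langle\phi,\xi_e\rangle$. Its variance is at most $(1+b)\|\phi\|^2/r$, which is the variance of the Gaussian part. Applying (5) conditionally, one block at a time, gives
$$
\mathbb E_e|U_k|^{-1/2}\le6^k\,|\langle F_k,\xi_e^{\otimes k}\rangle|^{-1/2}.
$$
Some $k$ has $|\langle F_k,\xi_e^{\otimes k}\rangle|\ge2^{-k}$. For that $k$, Markov's inequality gives
$$
\Pr\nolimits_e\{|U_k|<288^{-k}\}\le6^k\,2^{k/2}\,288^{-k/2}=2^{-k}\le\tfrac12.\qquad\square
$$

**Lemma 2 (Trimming a prior).** *Let $\sigma>0$, $0<p<1$, and $n=\lfloor\sigma\rfloor$. Suppose $n=0$ or $H_{v,n}(\pi_0)\le p/16$. There is $w:\mathcal E\to[0,1]$ with $\mathbb E_{\pi_0}[w]=1-p$ such that*
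$$
\big\|\mathbb E_{\pi_0}[w(e)\,\xi_e^{\otimes k}]\big\|^2\le\frac8p\Big(\frac{Ak}{\sigma}\Big)^k\qquad\text{for all }k\ge1. \tag{6}
$$

*Proof.* We have $(1+\xi_e)(b-\xi_e)\ge0$ and $\mathbb E_P[\xi_e]=0$, so $\|\xi_e\|^2\le b$. Hence (6) holds for every $w$ when $k>\sigma$. We may assume $n\ge1$ and restrict to the support of $\pi_0$.

Write $\Theta_k=\mathbb E_{\pi_0}[w\,\xi_e^{\otimes k}]$ and $\lambda_k=(\sigma/(Ak))^k$. Choose $w$ to minimize
$$
V=\sum_{k=1}^n\lambda_k\|\Theta_k\|^2\quad\text{subject to}\quad 0\le w\le1,\ \ \mathbb E_{\pi_0}[w]=1-p.
$$
It suffices to show $V\le8/p$.

Put $f(e)=\sum_{k\le n}\lambda_k\langle\Theta_k,\xi_e^{\otimes k}\rangle$ and $f_*=\min\{f(e):w(e)<1\}$. Then $f\le f_*$ on $\{w>0\}$, since otherwise moving a little weight would decrease $V$. Thus $V=\mathbb E_{\pi_0}[wf]\le(1-p)f_*$.

Suppose $V>8/p$, so that $f_*\ge V>0$. Apply Lemma 1 with $F_k=\lambda_k\Theta_k/f_*$. The null rejection probability is at most $V/f_*^2<p/8$. The set $\{w<1\}$ has prior mass at least $p$, so the rejection probability under the mixture is at least $p/2$. Data processing gives
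$$
H_{v,n}(\pi_0)>\tfrac12\big(\sqrt{p/2}-\sqrt{p/8}\big)^2=p/16,
$$
a contradiction. $\square$

**The prior and the prices.** Let $\pi_0$ attain the minimum in (3), and put $J=\lceil\log_2K\rceil+5$. For each rule $v$ and each $5\le j\le J$, set
$$
\sigma_{v,j}=2^{-j}\tau_{\rm b}/c_v,\qquad p_j=2^{4-j}.
$$
By (3), Lemma 2 applies with these parameters and gives a weight $w_{v,j}$.

Attach to the environment an independent uniform mark in $[0,1]$, which does not affect observations. We keep the symbols $e$ and $\pi_0$ for the marked environment and its law. Let $D_{v,j}$ be the event that the mark is at most $w_{v,j}(e)$, and put $E_{v,j}=\bigcap_{i=j}^JD_{v,i}$. Then
$$
\pi_0(E_{v,j}^c)\le2^{5-j},\qquad \pi_0(E_{v,J}^c)\le\frac1{2K}.
$$
Let $\pi$ be $\pi_0$ conditioned on $\bigcap_vE_{v,J}$. Then $\pi\le2\pi_0$. Its marginal on $\mathcal E$ is the prior in the theorem. Define the price
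$$
u_v(e)=\min\{2^j:e\in E_{v,j}\}.
$$
It satisfies $1\le u_v\le2^J$ and
$$
\bar u_v:=\mathbb E_\pi[u_v]\le32+\sum_{j=6}^J2^j\cdot2\cdot2^{6-j}\le128J. \tag{7}
$$

**Overlaps of several draws.** Fix an integer $2\le q\le J$, and let $e_1,\dots,e_q$ be independent with law $\pi$. For $I\subseteq[q]$ with $|I|\ge2$, let $i,i'$ be its two smallest elements. Define
$$
Q_{v,I}=\mathbb E_{P^v}\prod_{l\in I}\xi_{e_l}^v,\qquad
W_{v,I}=\frac{\tau_{\rm b}\,|Q_{v,I}|}{c_v\,b^{|I|-2}\max\{u_v(e_i),u_v(e_{i'})\}}.
$$
When the maximum equals $2^j$, both $e_i$ and $e_{i'}$ lie in $D_{v,j}$, and $W_{v,I}=\sigma_{v,j}|Q_{v,I}|/b^{|I|-2}$.

Let $k\ge2$ be even, and let $\Theta_k$ be the tensor in (6) for $w_{v,j}$. With the other draws fixed,
$$
\iint_{D_{v,j}^2}Q_{v,I}^k\,\pi_0(de_i)\pi_0(de_{i'})
=\int\Theta_k^2\prod_{l\in I\setminus\{i,i'\}}(\xi_{e_l}^v)^{\otimes k}\,d(P^v)^{\otimes k}
\le b^{k(|I|-2)}\|\Theta_k\|^2.
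$$
The integrand on the left is nonnegative. We may therefore use $\pi\le2\pi_0$, apply (6), and sum over $j$ to get
$$
\mathbb E[W_{v,I}^k]\le\sum_{j\le J}4\cdot2^{j-1}(Ak)^k\le2^{J+2}(Ak)^k.
$$
Put $\eta=1/(6A)$. The inequalities $e^x\le2\cosh x$ and $k!\ge(k/3)^k$ give
$$
\mathbb E[e^{\eta W_{v,I}}]\le2\big(1+2^{J+2}/3\big)\le2^{J+2}.
$$
Hence $W=\max_{v,I}W_{v,I}$ satisfies
$$
\mathbb E[e^{\eta W}]\le K2^q2^{J+2}\le2^{3J}. \tag{8}
$$

**Switching the signal off.** Fix an adaptive policy with pathwise cost at most $D$. Its number of steps is bounded because costs are positive. Include its internal randomness in the initial history, and let $v_t$ and $O_t$ be its rules and observations. Put
$$
\kappa=\frac{512JK^{1/q}}{\delta},\qquad
\chi_t(e)=\mathbf 1\Big\{\sum_{s\le t}c_{v_s}u_{v_s}(e)\le\kappa D\Big\}.
$$
For fixed $e$, the indicator $\chi_t(e)$ is determined before $O_t$ is drawn. Let $\widetilde{\mathbb P}_e$ be the transcript law in which step $t$ uses $P_e^{v_t}$ if $\chi_t(e)=1$ and $P^{v_t}$ otherwise. Its density with respect to $\mathbb P_0$ is
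$$
L_e=\prod_t\big(1+\chi_t(e)\,\xi_e^{v_t}(O_t)\big).
$$
For a prior $\pi'$, write $L_{\pi'}=\int L_e\,\pi'(de)$.

**A moment bound that holds for every policy.** Fix $e_1,\dots,e_q$, and let $I_t=\{i:\chi_t(e_i)=1\}$. Given the past, the null expectation of the step-$t$ factor in $\prod_iL_{e_i}$ is
$$
1+\sum_{I\subseteq I_t,\ |I|\ge2}Q_{v_t,I}.
$$
Group the sets $I$ by their two smallest elements. Within a group, the factors $b^{|I|-2}$ sum to at most $(1+b)^{q-2}$. Bounding the maximum of two prices by their sum shows that this expectation is at most
$$
\exp\Big(\frac{Wq(1+b)^{q-2}}{\tau_{\rm b}}\sum_{i\in I_t}c_{v_t}u_{v_t}(e_i)\Big).
$$
The running product divided by these predictable bounds is a nonnegative supermartingale. For each $i$, the sum $\sum_t\chi_t(e_i)c_{v_t}u_{v_t}(e_i)$ is at most $\kappa D$ on every path. Therefore
$$
\mathbb E_0\prod_{i=1}^qL_{e_i}\le e^{\varepsilon\eta W},\qquad
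\varepsilon:=\frac{q^2(1+b)^{q-2}\kappa D}{\eta\,\tau_{\rm b}}.
$$

Assume for now that
$$
\varepsilon\le\frac{\delta^2}{6J}. \tag{9}
$$
Let $\pi'$ be any prior with $\pi'\le2^J\pi$. Integrate the preceding bound against $(\pi')^{\otimes q}$. Jensen's inequality and (8) give $\mathbb E_0[L_{\pi'}^q]\le(2^{Jq}2^{3J})^\varepsilon$. Since $q\ge2$,
$$
\|L_{\pi'}\|_{L^q(\mathbb P_0)}\le2^{3J\varepsilon}\le2^{\delta^2/2}. \tag{10}
$$
Taking $\pi'=\pi$ and applying Cauchy–Schwarz,
$$
\operatorname{TV}(\widetilde{\mathbb P}_\pi,\mathbb P_0)\le\tfrac12\sqrt{2^{\delta^2}-1}\le\delta/2. \tag{11}
$$

**The switch is rarely used.** Let $\pi_v=u_v\pi/\bar u_v$. Each $\pi_v$ is at most $2^J\pi$, so (10) gives $\mathbb E_0[\max_vL_{\pi_v}]\le2K^{1/q}$. By Fubini's theorem and (7),
$$
\int\widetilde{\mathbb E}_e\Big[\sum_tc_{v_t}u_{v_t}(e)\Big]\pi(de)
=\mathbb E_0\Big[\sum_tc_{v_t}\bar u_{v_t}L_{\pi_{v_t}}\Big]
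\le256JK^{1/q}D .
$$
By Markov's inequality, the accumulated price exceeds $\kappa D$ with probability at most $\delta/2$. The original and modified processes can be coupled to agree unless this happens. Hence $\operatorname{TV}(\mathbb P_\pi,\widetilde{\mathbb P}_\pi)\le\delta/2$. Together with (11), this gives $\operatorname{TV}(\mathbb P_\pi,\mathbb P_0)\le\delta$.

**Choice of the moment.** Since $1/\eta$ is a constant multiple of $1+b$, condition (9) holds whenever
$$
D\le\frac{c\,\delta^3\tau_{\rm b}}{J^2q^2(1+b)^{q-1}K^{1/q}}.
$$
Let $y=\sqrt{\log K/\log(1+b)}\ge1$, and take $q=\min\{J,\lfloor y\rfloor+1\}$. Then
$$
(1+b)^{q-1}\le e^{\sqrt{\log(1+b)\log K}},\qquad K^{1/q}\le2e^{\sqrt{\log(1+b)\log K}}.
$$
Also $J^2q^2\le C\log^4(2K)$. This proves the theorem. $\square$

### A.4 Proof of Theorem 3

A test with both errors at most $1/4$ forces $\operatorname{TV}(\mathbb P_\pi,\mathbb P_0)\ge1/2$ for every prior. Theorems 1 and 2, with $\delta=1/3$, give $\operatorname{Gap}(K)\le C\Gamma(K,1)$. This is the upper bound.

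**Construction.** Fix $m\ge2$, and put $n_i=4^{m-i}m^2$ for $0\le i<m$. An environment is a list of functions $\theta_i:[n_i]\to\{\pm1\}$.

Level $0$ has one rule, which is always *active*. A rule at level $i+1$ is a set of $i+1$ pairs $(j,y)\in[n_i]\times\{\pm1\}$ with distinct indices $j$. It is active if $\theta_i(j)=y$ for all its pairs.

A rule at level $i<m$ returns a uniform index $j\in[n_i]$ and a label. The label is $\theta_i(j)$ if the rule is active and is fair otherwise. A rule at level $m$ returns $+1$ if it is active and a fair label otherwise. Under the null all labels are fair. Thus $b=1$, and the number of rules is at most
$$
1+\sum_{i<m}(2n_i)^{i+1}\le2^{m^2/2+O(m\log m)}.
$$

**Adaptive policy.** At level $i<m$, use the current rule $i+1$ times. If an index repeats, accept the null. Otherwise the observed pairs name the next rule. At level $m$, draw two labels and reject if both are $+1$.

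Under an alternative, every visited rule is active. The probability of a repeat is at most $\sum_{i<m}m^2/(2n_i)\le1/6$. Under the null, the rejection probability is at most $1/4$. The cost is at most $m(m+1)/2+2$.

**Nonadaptive policies.** Draw all values $\theta_i(j)$ independently and uniformly. Condition on a schedule with $N_i$ observations at level $i$. The number $Z_i$ of these that use active rules has mean $2^{-i}N_i$.

For $i<m$, two active observations at level $i$ share an index with probability at most
$$
\mathbb E\min\{1,Z_i^2/n_i\}\le\mathbb E[Z_i]/\sqrt{n_i}\le2^{-m}N_i.
$$
Also $\Pr\{Z_m\ge1\}\le2^{-m}N_m$.

Replace by a fresh fair sign every active label whose index appeared in an earlier active observation at the same level. Replace all active level-$m$ labels as well. Activity at level $i$ depends only on $\theta_{i-1}$. Given all indices, the earlier functions, and the lower-level labels, the modified level-$i$ labels are therefore independent and fair. The modified data have exactly the null law.

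The mixture is thus within total variation $2^{-m}\sum_iN_i$ of the null. A nonadaptive test needs cost at least $2^{m-1}$, so the gap is at least $c2^m/m^2$. Given $K$, we may take $m=(1-o(1))\sqrt{2\log_2K}$. $\square$

### A.5 Proof of Theorem 4

Write $\tau_{\rm b}=\tau_{\rm b}(t,M)$.

**Lower bound.** Consider the first $t$ rounds of a $\mathcal G$-policy. Let $\mathbb P_0$ be its transcript law when all labels are fair. Let $D_i$ be the sum of the costs $c_g$ over rounds that play coordinate $i$ and use a gate. The audit cap gives $\sum_i\mathbb E_0[D_i]\le2$. Thus the events $F_i=\{D_i\le16/d\}$ satisfy
$$
\frac1d\sum_i\mathbb P_0(F_i^c)\le\frac18.
$$

Fix $(i,\theta)$, and stop the policy just before $D_i$ would exceed $16/d$. The stopped run is an adaptive policy for the detection problem of Section 5.3. Indeed, its labels on coordinate $i$ are obtained by multiplying the rule's labels by $\theta a$, and all other rounds can be simulated without knowing $h$.

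If $d\tau_{\rm b}\ge C\Gamma(K,2\Delta)$, Theorem 2 applies with $\delta=1/8$. Let $\mathbb P_{\pi,i,\theta}$ be the law of the unstopped run when $h$ is drawn from the prior of that theorem. The two runs agree on $F_i$. For any event $E$,
$$
\mathbb P_{\pi,i,\theta}(E)\ge\mathbb P_{\pi,i,\theta}(E\cap F_i)\ge\mathbb P_0(E)-\mathbb P_0(F_i^c)-\tfrac18.
$$
Hence $\operatorname{TV}(\mathbb P_{\pi,i,\theta},\mathbb P_0)$ averages to at most $1/4$ over uniform $(i,\theta)$.

The regret of these rounds lies in $[0,2\rho\Delta t]$ and, as a function of the transcript, does not depend on $h$. Its $\mathbb P_0$-expectation averages to $\rho\Delta t$ over $\theta$. The Bayes regret is therefore at least $\rho\Delta t-2\rho\Delta t/4=\rho\Delta t/2$.

**Upper bound.** A batch with no audit carries no information, so $H_{g,n}\le\min\{1,n\mathbb E_\mu[g]\}$. By (3), $\tau_{\rm b}\ge\max\{1/t,1/M\}$. Integer rounding below thus affects only constants.

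In one *trial*, run Algorithm 1 once for each of the $2d$ actions, with $\lambda=\log(16d)$. Output an action whose test rejects, if there is one.

- For the optimal action, the observations follow alternative $h$.
- For actions on other coordinates, they follow the null.
- For the opposite action, condition on the schedule, the states, and the audit indicators. The labels are independent and each equals $+1$ with probability at most $1/2$. Each batch ratio is a mixture of products of factors $1+2\Delta Y\mathbf 1\{s\in C_h\}$, so it is nondecreasing in every label. Rejection is therefore no more likely than under the null.

All $2d$ tests are correct with probability at least $7/8$.

The expectation of $\text{rounds}/t+\text{audits}/M$ in a trial is $2d\lambda\tau_{\rm b}$. Abort the trial if this quantity reaches $16d\lambda\tau_{\rm b}$, which has probability at most $1/8$. A trial then succeeds with probability at least $3/4$.

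Run $\lceil8\log(2T)\rceil$ independent trials, and then play the most frequent output. By Hoeffding's inequality it is wrong with probability at most $1/(2T)$. Exploration uses at most $Czt$ rounds and $CzM$ audits, and no audit decision uses a label. The regret is at most $2\rho\Delta(Czt+1)$. Since $zt$ is bounded below by a positive constant, (b) follows.

**Comparison.** Let $R=R_{\mathcal G}(T,M)$. The first round alone gives $R\ge\rho\Delta$. Take $t=\lfloor2R/(\rho\Delta)\rfloor+1\le3R/(\rho\Delta)$. If $t>T$, every policy has regret at most $2\rho\Delta T\le4R$. Otherwise $R<\rho\Delta t/2$, so (a) implies $d\tau_{\rm b}<C\Gamma(K,2\Delta)$. Part (b) then gives (4). $\square$

### A.6 Proof of Theorem 5

**Construction.** Put $b=2\Delta$ and
$$
r=10\beta^2m^3,\qquad L=\beta mr,\qquad n=\beta mL,\qquad p=\frac{1+b}{r+b}\ge\frac{1+\Delta}{r}.
$$
Further set
$$
Z=\lceil\beta p^{-m}\rceil,\qquad N=\lceil8b^{-2}\log(4Z\beta)\rceil,\qquad M=8n+2ZN,\qquad T=\beta Mn^m.
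$$

There are two kinds of states. Each *clue* $(i,j)\in[m]\times[n]$ has probability $1/T$. The *tuples* in $[n]^m$ share the remaining probability equally, and that probability is at least $1/2$.

For every list $B=(B_1,\dots,B_m)$ of subsets of $[n]$ of size $n/r$, the class contains
$$
C_B=\{(i,j):j\in B_i\}\ \cup\ (B_1\times\cdots\times B_m).
$$
All these sets have the same mass $\rho$. The menu consists of the indicator of each clue group $\{i\}\times[n]$ and the indicator of each tuple. Thus $K=m+n^m\le T$.

Since $m\ge4$ and $n\le r^2$,
$$
M\le C(\beta m)^2\,\frac{r^m}{b^2(1+\Delta)^m}. \tag{12}
$$
Together with $1/\Delta\le m$, this gives $T\le(\beta m)^{Cm}$.

**Adaptive policy.** Play $+1$ during two exploration phases.

1. For each $y\in\{\pm1\}$ and each group $i$, audit clues from that group until $L$ of them have label $y$. Keep those $L$ indices as a list. Abort if this phase needs more than $8n$ audits.
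2. For each $y$, draw $Z$ tuples independently, taking each coordinate uniformly from the corresponding list. Audit each tuple $N$ times.

If some tuple has mean label at least $b/2$ in absolute value, play the sign of that mean for the remaining rounds. The policy uses at most $M$ audits. For the analysis, continue exploration beyond $T$ if necessary.

Each clue has label $y$ with probability at least $1/4$. Without the abort rule, the first phase uses at most $8mL=8n/\beta$ audits and $8T/\beta$ rounds in expectation. It therefore aborts with probability at most $1/\beta$. The second phase takes at most $2Mn^m=2T/\beta$ rounds in expectation.

Consider the lists for $y=\theta$, again without the abort rule. Their entries are independent. By Bayes' rule, an entry of list $i$ lies in $B_i$ with probability $p$. Let $\widehat p_i$ be the fraction that do, and put $\widehat p=\prod_i\widehat p_i$. Then
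$$
\mathbb E[\widehat p]=p^m,\qquad \mathbb E[\widehat p^{\,2}]\le p^{2m}(1+r/L)^m\le p^{2m}e^{1/\beta}.
$$
Chebyshev's inequality gives $\Pr\{\widehat p<p^m/2\}\le8/\beta$. When $\widehat p\ge p^m/2$, all $Z$ tuples miss $C_B$ with probability at most $e^{-\beta/2}\le2/\beta$.

By Hoeffding's inequality, all $2Z$ empirical means are within less than $b/2$ of their expectations, except with probability $1/\beta$. Those expectations are $\theta b$ for tuples in $C_B$ and zero otherwise. The policy thus finds $\theta$ except with probability $12/\beta$. Its regret is at most
$$
2\rho\Delta\Big(\frac{10T}{\beta}+\frac{12T}{\beta}\Big)=\frac{44\rho\Delta T}{\beta}.
$$

**Label-oblivious policies.** Draw the sets $B_i$ independently and uniformly, and fix $\theta$. Multiply each label by the action played, so that its conditional law no longer depends on the action. Suppose the policy uses at most $M'\le r^m/(32b^2)$ audits.

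Its audit decisions are independent of $B$. The expected number of audited tuples in $C_B$ is therefore at most $M'r^{-m}$. Each such label has Kullback–Leibler divergence at most $b^2$ from a fair label. Condition on $B$, the states, and the internal randomness, and apply Pinsker's and Jensen's inequalities. Replacing all audited tuple labels by fair ones changes the transcript law in total variation by at most
$$
\sqrt{b^2M'r^{-m}/2}\le1/8.
$$

In this modified experiment, reveal all $T$ states and the label of every clue that arrives. Let $B'$ be an independent copy of $B$. The chi-square divergence of the mixture from the all-fair law satisfies
$$
1+\chi^2=\mathbb E\Big(1+\frac{b^2}{T}\sum_i|B_i\cap B_i'|\Big)^T\le\prod_i\mathbb E\,e^{b^2|B_i\cap B_i'|}.
$$
Hoeffding [2, Theorem 4] shows that a continuous convex function of a sum sampled without replacement has expectation at most that of the corresponding sum sampled with replacement. We may therefore replace $|B_i\cap B_i'|$ by a $\operatorname{Bin}(n/r,1/r)$ variable. Since $e^{b^2}-1\le1/2$,
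$$
1+\chi^2\le\exp\Big(\frac{mn}{2r^2}\Big)=e^{1/20}.
$$
The corresponding total variation distance is at most $\frac12\sqrt{e^{1/20}-1}<1/8$.

For each $\theta$, the mixed transcript law is thus within $1/4$ of the all-fair law. As in Appendix A.5, the Bayes regret is at least $\rho\Delta T/2$. By (12), the condition on $M'$ holds whenever $M'\le c(1+\Delta)^m(\beta m)^{-2}M$. $\square$
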